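# A Sharp Generalization Bound for Gradient Flow through the Loss Path Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss path kernel (LPK) records the per-sample gradients seen during training. Chen et al. (2025) bound the generalization gap of gradient flow by an LPK complexity $\Gamma$ plus a remainder, which is as large as $\sqrt{T/n}$ for training time $T$ and sample size $n$. We determine the sharp form of this bound. For smooth convex losses, the leading term is $\min\{\Gamma/2,\tau\}$, where $\tau$ is the normalized trace of the kernel. This holds with high probability, in every dimension, for $T$ up to $n/\mathrm{polylog}(n)$, and both branches of the minimum are attained asymptotically. The remainder that accompanies $\Gamma$ falls to $\tilde O((T/n)^{3/2}+\sqrt T/n)$, which also improves on the optimal uniform stability bound. More generally, $\Gamma/2$ is a valid leading term for $\beta$-smooth, $\rho$-weakly convex losses whenever $\beta Te^{2\rho T}\le n/\mathrm{polylog}(n)$. This threshold is sharp up to logarithms at both $\rho=0$ and $\rho=\beta$. In particular, the earlier bound is false for general non-convex losses.

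## 1 Introduction

A model trained by a gradient method often generalizes far better than the size of its hypothesis class suggests. This calls for bounds that can be evaluated on the training run itself, that hold with high probability, and that come close to the true gap.

Algorithmic stability meets these requirements in part. Uniform stability gives high-probability bounds [3–7], but it uses the largest possible gradient at every step. On-average stability uses the actual gradients, but the resulting bounds for gradient methods [8, 9] hold in expectation. Chen et al. [1] aim at both properties through the LPK of [2]. Their main result (Theorem 5.2) asserts that, with probability at least $1-\delta$, gradient flow (GF) satisfies

$$\text{gap}\le\Gamma+\epsilon+3\sqrt{\frac{\ln(4n/\delta)}{2n}}.\tag{1}$$

Here $\Gamma=2\sqrt{D\tau}$, where $D$ is the decrease in training loss and $\tau$ is the normalized trace of the LPK. The remainder $\epsilon$ is $\min\{\tilde O(T/n^{3/4}),O(\sqrt{T/n})\}$ for convex losses and $\min\{\tilde O(e^{T/2}/n^{3/4}),O(\sqrt{T/n})\}$ for non-convex losses. Since $\Gamma=O(\sqrt{T/n})$, the convex remainder has at least the order of $\Gamma$ once $T\ge\sqrt n$. Thus (1) leaves open whether the kernel controls generalization over long training runs.

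In this work we expand the loss around the population trajectory. The linear part of the expansion yields the kernel term with its exact constant. We show by deleting random blocks of training points that the remaining part contributes to the gap only at lower order. Our contributions are the following.

- We halve the leading term of (1) and reduce its convex remainder by a polynomial factor. The result covers weakly convex losses and needs no Lipschitz assumption. We also give a second leading term, equal to $\tau$ in the convex case, which can be quadratically smaller than $\Gamma$ (Theorem 5.1).
- We show that $\min\{\Gamma/2,\tau\}$ is attained, and that $\Gamma$ stops controlling the gap of convex losses when $T\gg n$ (Propositions 5.3 and 5.4).
- We construct a bounded, Lipschitz, smooth loss on which GF has constant gap at time $O(\ln n)$. This disproves the non-convex case of (1) and shows that our restriction on $T$ is needed (Theorem 5.5).

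## 2 Related Work

**Uniform stability.** GF is uniformly stable with parameter $\gamma=O(T/n)$ for convex losses and $\gamma=O(e^{\beta T}/n)$ in general [1, 4]. Improving on [5, 6], Nguyen-Cung and Nguyen [7] bound the gap of a $\gamma$-stable algorithm by $O(\gamma\ln(1/\delta)+\sqrt{\ln(1/\delta)/n})$, and they show that uniform stability implies nothing better. We use this as the high-probability benchmark. Our proof borrows the idea of a dyadic decomposition of the sample from [5, 6].

**Trajectory-dependent bounds.** Lei and Ying [8] and Nikolakakis et al. [9] control the expected gap through losses or gradients along the path. Richards and Kuzborskij [11] treat shallow networks through weak convexity. Amir et al. [10] introduced the comparison with the population trajectory that we use. They conclude by uniform convergence on a ball, which restricts their bound to generalized linear losses. Splitting a loss into linear and curvature parts is standard [12], as is the self-bounding property of nonnegative smooth functions [13].

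**Lower bounds.** Proposition 5.4 adapts the unseen-coordinate example of [14]. Theorem 5.5 makes the parameters encode the training set, an idea used for non-smooth convex losses in [15]. The encoding uses the tensor-product feature map of [16].

## 3 Notation and Preliminaries

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $\mu$, with $n\ge8$, and let $\ell:\mathbb R^p\times\mathcal Z\to[0,\infty)$ be a measurable loss. We identify a sample with its empirical distribution and write $P_\nu$ for the average over $z\sim\nu$. Put $L_\nu(w)=P_\nu\ell(w,\cdot)$ and $g_z=\nabla_w\ell(\cdot,z)$.

Let $w^\nu_t$ solve $\dot w=-\nabla L_\nu(w)$ from a fixed point $w_0$. We abbreviate $w_t=w^S_t$ and $v_t=w^\mu_t$, and set $\text{gap}=L_\mu(w_T)-L_S(w_T)$.

**Assumption 3.1.**

(a) Each $\ell(\cdot,z)$ is $\beta$-smooth, and $\ell(\cdot,z)+\frac\rho2\|\cdot\|^2$ is convex, where $0\le\rho\le\beta$.

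(b) $\ell(w^\nu_t,z)\le1$ for all $z$ and all $t\le T$, whenever $\nu$ is $\mu$ or a sample of size $n$.

Convex losses have $\rho=0$, and every smooth loss admits $\rho=\beta$. The hypotheses of [1] imply Assumption 3.1. We require boundedness only along trajectories because a bounded convex function on $\mathbb R^p$ is constant.

### 3.1 The Loss Path Kernel

The LPK [2] is $\mathsf K_T(z,z')=\int_0^T\langle g_z(w_t),g_{z'}(w_t)\rangle\,dt$. Define

$$D=\frac1{n^2}\sum_{i,j}\mathsf K_T(z_i,z_j)=L_S(w_0)-L_S(w_T),\qquad \tau=\frac1{n^2}\sum_i\mathsf K_T(z_i,z_i),\qquad\Gamma=2\sqrt{D\tau}.$$

This is the $\Gamma$ of [1]. A nonnegative $\beta$-smooth function $F$ satisfies $\|\nabla F\|^2\le2\beta F$. Hence $\|g_z\|^2\le2\beta$ along the flows in (b), and $\tau\le2\beta T/n$. Also $D\le1$. For $\delta\in(0,1)$, set

$$A=e^{\rho T},\qquad\kappa=\frac{\beta TA^2}{n},\qquad\lambda=\ln\frac{4n}\delta.$$

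We write $\tilde O(b)$ for $C\lambda^Cb$ with an absolute constant $C$, and $a\lesssim b$ for $a\le\tilde O(b)$. No dependence on $p,\beta,\rho,T$ or $\mu$ is hidden.

### 3.2 Rescaling Time

Replacing $\ell(w,z)$ by $\ell(\sqrt T\,w,z)$ changes $(T,\beta,\rho)$ to $(1,\beta T,\rho T)$. It preserves the gap, the LPK, $A$ and $\kappa$. In Section 4 and Appendices A–C we therefore take $T=1$, and we assume $\kappa\le1$. Then $\rho e^{2\rho}\le n$, so $\rho\le\lambda$.

## 4 Stability of Gradient Flow and Concentration of LPKs

### 4.1 Stability along a Single Trajectory

For $\nu=\mu$ or a sample of any size, define

$$\tau_\nu=\frac1n\int_0^1P_\nu\|g(w^\nu_t)\|^2dt,\qquad s_\nu^2=\frac1nP_\nu\|g(w^\nu_1)\|^2,\qquad d_\nu=\max_{t\le1}\|w^\nu_t-w^\nu_1\|.$$

Thus $\tau_S=\tau$, and $d_S\le\sqrt D$ by Cauchy–Schwarz. The first lemma compares two flows using gradients along only one of them.

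**Lemma 4.1.** Let $\zeta^2=\int_0^1\|(\nabla L_{\nu'}-\nabla L_\nu)(w^{\nu'}_t)\|^2dt$. Then

$$\max_{t\le1}\|w^\nu_t-w^{\nu'}_t\|\le A\zeta,\qquad\frac1n\int_0^1P_\nu\|g(w^\nu_t)-g(w^{\nu'}_t)\|^2dt\le\kappa\zeta^2.$$

The second relates the final gradients to the whole path.

**Lemma 4.2.** We have $\|\nabla L_\nu(w^\nu_1)\|\le4(1+\rho)d_\nu$ and $s_S\le\sqrt\tau+\tilde O(\sqrt{\beta D/n})$.

### 4.2 Concentration around the Population Trajectory

Define the nonnegative *curvature term*

$$B_z(w,w')=\ell(w,z)-\ell(w',z)-\langle g_z(w'),w-w'\rangle+\tfrac\rho2\|w-w'\|^2,$$

and write $B(w)$ for the function $z\mapsto B_z(w,v_1)$. We use the deterministic scales

$$\iota=\frac{\sqrt\beta}n,\quad q=\sqrt{\tau_\mu}+\iota,\quad R=Aq,\quad\Delta=\sqrt{\frac\beta n}\,R=\sqrt\kappa\,q,\quad\mathcal E=R(d_\mu+s_\mu+R).$$

Since $s_\mu$ and $q$ are $O(\sqrt{\beta/n})$, these satisfy

$$\iota\le R=O(\sqrt\kappa),\qquad s_\mu R=O(\Delta),\qquad\Delta=O(\kappa),\qquad\Delta^2\le R^2\le\mathcal E.\tag{2}$$

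**Lemma 4.3.** Let $n/2\le m\le n$. There is a permutation-invariant set of *typical* samples $U\in\mathcal Z^m$, of probability at least $1-e^{-8\lambda}$, on which:

(a) $\max_t\|w^U_t-v_t\|\lesssim R$;

(b) $|\sqrt{\tau_U}-\sqrt{\tau_\mu}|\lesssim\Delta+\iota$;

(c) $P_UB(w^U_1)\lesssim\mathcal E$;

(d) $s_\mu\le s_U+\tilde O(\sqrt{\beta\mathcal E/n}+\iota)$;

(e) if $U'$ is obtained by deleting $k\le m-n/2$ uniformly chosen entries of $U$, then $\mathbb E_{U'}\|w^{U'}_1-w^U_1\|^2\lesssim kR^2/n$.

The next lemma is the main step. It shows that the curvature term generalizes with an error of lower order than its own scale $\mathcal E$.

**Lemma 4.4.** With probability at least $1-\delta/4$, the sample $S$ is typical,

$$P_\mu B(w_1)\lesssim\mathcal E,\qquad\text{and}\qquad(P_\mu-P_S)B(w_1)\lesssim\Delta\sqrt{\mathcal E}.$$

Finally, boundedness of the loss removes the logarithmic factor from the leading part of Lemma 4.3(a).

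**Lemma 4.5.** With probability at least $1-e^{-\lambda}$,

$$\|w_1-v_1\|\le r_0:=A\big(\sqrt{\tau_\mu}+2(2\lambda/n)^{1/4}\big).$$

## 5 Main Results

### 5.1 Generalization Bound of Gradient Flow

We return to general $T$.

**Theorem 5.1.** There is an absolute constant $C_0$ with the following property. Suppose that Assumption 3.1 holds and that $\kappa\le(C_0\lambda)^{-C_0}$. Then, with probability at least $1-\delta$,

$$\text{gap}\le\frac\Gamma2+\epsilon+3\sqrt{\frac{\ln(4n/\delta)}{2n}},\qquad\epsilon=\tilde O\Big(\sqrt\kappa\,\big(\Gamma+A\tau+n^{-1/2}\big)\Big),\tag{3}$$

and simultaneously

$$\text{gap}\le A\tau+\epsilon+\tilde O\big(A\min\{\tau,\sqrt\tau\,n^{-1/4}\}\big)+3\sqrt{\frac{\ln(4n/\delta)}{2n}}.\tag{4}$$

The sampling term is the same as in (1). For convex losses $A=1$, so the leading term is $\min\{\Gamma/2,\tau\}$.

In general $A^2\tau\le2\kappa$, so for $D>0$ the bound (3) implies

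$$\text{gap}\le\Big(\frac12+\tilde O\big(\sqrt\kappa+\kappa/\sqrt D\big)\Big)\Gamma+\big(3+\tilde O(\sqrt\kappa)\big)\sqrt{\frac\lambda{2n}}.$$

Thus no additive remainder is needed once the training loss has dropped by more than $\tilde O(\kappa^2)$. Table 1 compares worst-case remainders without any condition on $D$. In its last row, the multiple of $\Gamma$ inside $\epsilon$ is absorbed into the unused $\Gamma/2$.

**Table 1.** The remainder beyond $\Gamma$ and the sampling term, for convex losses with constant Lipschitz and smoothness parameters. Logarithms are omitted.

| | General $T$ | $T=n^{1/2}$ | $T=n^{2/3}$ |
|---|---|---|---|
| Chen et al. [1] | $\min\{T/n^{3/4},\sqrt{T/n}\}$ | $n^{-1/4}$ | $n^{-1/6}$ |
| Uniform stability [7] (does not use $\Gamma$) | $T/n$ | $n^{-1/2}$ | $n^{-1/3}$ |
| Theorem 5.1 | $(T/n)^{3/2}+\sqrt T/n$ | $n^{-3/4}$ | $n^{-1/2}$ |

When $D$ is of constant order, the term $\sqrt\kappa\,\Gamma$ in (4) can be as large as $\tau$. Using the final gradients gives a finer bound in that regime.

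**Theorem 5.2.** In the setting of Theorem 5.1, let $\rho=0$ and $\dot\tau=n^{-2}\sum_i\|g_{z_i}(w_T)\|^2$. On the same event,

$$\text{gap}\le\sqrt{T\dot\tau\,\tau}+\tilde O\big(\kappa^{5/4}+\kappa^{1/2}n^{-1/4}\big)+3\sqrt{\frac\lambda{2n}}.$$

For an $L$-Lipschitz loss, this leading term is at most $L^2T/n$, without the factor $\ln(1/\delta)$ of [7]. It is also at most $\sqrt{2\kappa L_S(w_T)\tau}$. The corresponding term in the convex bound of [9] for gradient descent is $4\sqrt{2\kappa\,\mathbb EL_S(w_T)\,\mathbb E\tau}$, and it bounds only the expected gap.

**Remark (other regimes).** For $\rho=\beta$, (3) has $\epsilon=\tilde O(e^{\beta T}/n)$. Uniform stability gives the same rate, and Theorem 5.5 shows that this rate is optimal up to logarithms once it exceeds the sampling term. For strongly convex losses, uniform stability already gives a remainder of order $1/n$, and we claim no improvement.

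### 5.2 Optimality of the Bound

The leading term is exact for every ratio $D/\tau$ in a polynomial range.

**Proposition 5.3.** Let $T=n^{3/4}$ and $n^{-1/8}\le\alpha\le n^{1/8}$. For large $n$, there is a convex problem satisfying Assumption 3.1, with $O(1)$ Lipschitz and smoothness constants, such that with probability at least $1-1/n$,

$$\tau\sim n^{-1/4},\qquad D\sim\alpha\tau,\qquad\text{gap}\sim\min\{\Gamma/2,\tau\}.$$

Here $\sim$ means that the ratio tends to one. With $\delta=1/n$, all remainders in Theorem 5.1 are $o(\text{gap})$ on these problems. For example, at $\alpha=n^{-1/8}$ the theorem gives the true value $n^{-5/16}$. The bounds of [7] and [9] have order at least $n^{-1/4}$, and (1) has order $n^{-1/8}$.

The next two results show that the condition on $\kappa$ is needed at both ends of the range of $\rho$.

**Proposition 5.4.** For every $T\ge4n$, there is a convex $2$-smooth problem satisfying Assumption 3.1 on which every sample has $\Gamma\le4n/T$, $\tau\le4n/T$ and $\text{gap}\ge1/15$.

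**Theorem 5.5.** There are absolute constants $C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $2/\sqrt n\le\theta_0\le\pi/4$. There are a dimension $p$, a distribution $\mu$ and a $1$-Lipschitz, $1$-smooth loss $\ell:\mathbb R^p\times\mathcal Z\to[0,1]$ such that, with probability at least $1-1/n$,

$$\text{gap}\ge\varepsilon\theta_0\qquad\text{for all }T\ge2+(1+C\varepsilon)\ln(n\theta_0/\varepsilon^2).$$

These problems have $\Gamma\le2\sqrt{T/n}$. Taking the smallest allowed $T$ gives three consequences.

- With $\varepsilon=\varepsilon_0$ and $\theta_0=\pi/4$, the gap is constant at $T=O(\ln n)$, while the right side of (1) tends to zero. So the non-convex case of (1) is false. The step that fails is in Lemma 5.1 of [1], where Hoeffding's inequality for one fixed kernel is applied inside a supremum over kernels.
- With $\varepsilon=\varepsilon_0/\ln n$, the gap is $\Omega(e^T/(n\ln^3n))$.
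- If in addition $\theta_0=n^{-1/2}\ln^2n$, then $\kappa$ is polylogarithmic. At fixed $\delta$, the gap still exceeds every constant multiple of $\Gamma+\sqrt{\lambda/n}$ for large $n$.

## 6 Case Study

### 6.1 Wide Two-Layer Networks

Let $f(w,x)=m^{-1/2}\sum_{j\le m}a_j\sigma(\langle w_j,x\rangle)$, with fixed $|a_j|\le1$, inputs $\|x\|\le1$, and $|\sigma'|,|\sigma''|\le1$. Let $\ell=\varphi(f,y)\ge0$, where the derivatives in $f$ satisfy $|\varphi'|\le1$ and $0\le\varphi''\le1$.

The Hessian of $\ell$ is $\varphi''\nabla f\nabla f^\top+\varphi'\nabla^2f$, with $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le m^{-1/2}$. As in [11], we may take $\beta=2$ and $\rho=m^{-1/2}$. Under Assumption 3.1(b), Theorem 5.1 therefore applies whenever $m\ge T^2$ and $T\le n/\mathrm{polylog}(n/\delta)$. No eigenvalue condition on the neural tangent kernel is needed.

### 6.2 Interpolating Convex Models

Suppose that $\ell$ is convex and $\beta$-smooth, that $\ell(w^*,\cdot)=0$, and that $\beta\|w_0-w^*\|^2\le2$. Convexity gives $\frac d{dt}\frac12\|w^\nu_t-w^*\|^2\le-L_\nu(w^\nu_t)$. Since $\ell(w,z)\le\frac\beta2\|w-w^*\|^2$, Assumption 3.1(b) holds automatically. Moreover,

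$$\tau\le\frac{2\beta}n\int_0^TL_S(w_t)\,dt\le\frac2n.$$

So (4) gives $\text{gap}\le3\sqrt{\lambda/(2n)}+\tilde O((1+\sqrt{\beta T})/n)$ throughout the range of Theorem 5.1. Near the end of that range, (1) and the uniform stability bound decay only polylogarithmically.

## 7 Conclusion and Future Work

The LPK controls the generalization gap of GF while $\beta Te^{2\rho T}$ stays below $n$ by a polylogarithmic factor, and for convex losses the sharp leading term is $\min\{\Gamma/2,\tau\}$. Outside this range, smoothness and boundedness do not suffice. An explanation of the empirical success of $\Gamma$ on deep networks must therefore use further structure.

We have not optimized the logarithmic factors, and we treat only full-batch flow. It remains open whether the term $\sqrt\kappa A\tau$ in (3) can be removed when $D$ is very small. The counterexample of Theorem 5.5 has dimension exponential in a power of $n$, and we have not tried to reduce it.

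# Appendices

## A Stability of Gradient Flow

The function $B_z(\cdot,w')$ is nonnegative, convex and $2\beta$-smooth, and it vanishes at $w'$. Its squared gradient norm is therefore at most $4\beta B_z$. It follows that

$$\sqrt{B_z(\cdot,w')}\text{ is }\sqrt\beta\text{-Lipschitz},\qquad B_z(w,w')\le\beta\|w-w'\|^2.\tag{5}$$

Put $u=w-w'$, $G=g_z(w)-g_z(w')$, and

$$M_z=B_z(w,w')+B_z(w',w)=\langle G+\rho u,u\rangle.$$

Co-coercivity gives $\|G+\rho u\|^2\le(\beta+\rho)M_z$. Since $\|G\|^2=\|G+\rho u\|^2-2\rho M_z+\rho^2\|u\|^2$, we obtain

$$\|g_z(w)-g_z(w')\|^2\le\min\{4\beta B_z(w,w'),\ \beta M_z\}+\rho^2\|u\|^2.\tag{6}$$

**Proof of Lemma 4.1.** Let $u_t=w^\nu_t-w^{\nu'}_t$, $y_t=e^{-\rho t}\|u_t\|$ and $\xi_t=(\nabla L_{\nu'}-\nabla L_\nu)(w^{\nu'}_t)$. With $M$ evaluated at the two flows, differentiation gives

$$\tfrac12(y_t^2)'+e^{-2\rho t}P_\nu M=e^{-2\rho t}\langle\xi_t,u_t\rangle\le\|\xi_t\|y_t.$$

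As $M\ge0$, we get $y_t\le\int_0^t\|\xi\|\le\zeta$, which is the first claim.

Substituting $y_t\le\int_0^t\|\xi\|$ on the right and integrating gives $\int_0^1P_\nu M\le A^2\zeta^2/2$. Also $\int_0^1\rho^2\|u_t\|^2dt\le\rho A^2\zeta^2/2$. The second claim follows from (6) and $\rho\le\beta$. ∎

**Proof of Lemma 4.2.** For the first claim, write $w=w^\nu$. The distance between two solutions of the same flow grows at exponential rate at most $\rho$. Applying this to $w$ and a small time shift of $w$ gives $\|\dot w_1\|\le e^{\rho(1-t)}\|\dot w_t\|$. Let $h=1/(1+\rho)$. For $t\in[1-h,1]$,

$$L_\nu(w_t)-L_\nu(w_1)=\int_t^1\|\dot w\|^2\ge(1-t)e^{-2}\|\dot w_1\|^2.$$

Weak convexity gives

$$\frac d{dt}\tfrac12\|w_t-w_1\|^2\le L_\nu(w_1)-L_\nu(w_t)+\tfrac\rho2d_\nu^2.$$

Integrating over $[1-h,1]$ yields $h^2\|\dot w_1\|^2/(2e^2)\le d_\nu^2$. This proves the first claim.

For $\nu=S$, the first claim and $d_S\le\sqrt D$ give $P_SB(w_t,w_1)\lesssim D$ for all $t\le1$. By (6), $P_S\|g(w_t)-g(w_1)\|^2\lesssim\beta D$. The triangle inequality in $L^2(P_S\otimes dt)$ gives the second claim. ∎

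## B Concentration around the Population Trajectory

We use Bernstein's inequality in a separable Hilbert space [17]. If $\bar X$ is the mean of $m$ i.i.d. copies of $X$, where $\|X\|\le b$, then with probability at least $1-2e^{-y}$,

$$\|\bar X-\mathbb EX\|\le C\big(\sqrt{y\,\mathbb E\|X\|^2/m}+by/m\big).$$

For a scalar $X\in[0,b]$, this implies $|\sqrt{\bar X}-\sqrt{\mathbb EX}|\le C'\sqrt{by/m}$.

**Proof of Lemma 4.3.** Apply these inequalities with $y=9\lambda$ to the path $(g_z(v_t))_{t\le1}\in L^2([0,1];\mathbb R^p)$, to the vector $g_z(v_1)$, and to their squared norms. Both norms are at most $\sqrt{2\beta}$. With probability at least $1-8e^{-9\lambda}\ge1-e^{-8\lambda}$,

$$\int_0^1\|(\nabla L_U-\nabla L_\mu)(v_t)\|^2dt\lesssim q^2,\qquad\|(\nabla L_U-\nabla L_\mu)(v_1)\|\lesssim s_\mu+\iota,$$

$$\Big|\Big(\frac1n\int_0^1P_U\|g(v_t)\|^2dt\Big)^{1/2}-\sqrt{\tau_\mu}\Big|\lesssim\iota,\qquad\Big|\Big(\frac1nP_U\|g(v_1)\|^2\Big)^{1/2}-s_\mu\Big|\lesssim\iota.$$

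Call $U$ typical if these four bounds hold.

Parts (a) and (b) follow from the first and third bounds, Lemma 4.1 with $(\nu,\nu')=(U,\mu)$, and the triangle inequality.

For (c), let $u=w^U_1-v_1$. Since $B\le M$,

$$P_UB(w^U_1)\le\langle\nabla L_U(w^U_1)-\nabla L_U(v_1),u\rangle+\rho\|u\|^2.$$

By Lemma 4.2 and (a), $\|\nabla L_U(w^U_1)\|\lesssim d_U\lesssim d_\mu+R$. By Lemma 4.2 and the second bound, $\|\nabla L_U(v_1)\|\lesssim d_\mu+s_\mu+\iota$. Since $\|u\|\lesssim R$, part (c) follows.

Part (d) follows from the fourth bound, (6), (a) and (c).

For (e), apply Lemma 4.1 with $(\nu,\nu')=(U',U)$. The path $w^U$ does not depend on the deletion. The variance formula for sampling without replacement therefore gives

$$\mathbb E_{U'}\zeta^2\le\frac{k}{(m-k)(m-1)}\,n\tau_U\lesssim\frac{kq^2}n,$$

where the last step uses (b). ∎

We also need a standard self-normalized inequality [18, 19]. We include the short proof.

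**Lemma B.1.** Let $X$ be a bounded function, and let $P_k$ be the empirical average over $k$ independent draws from $\mu$. With probability at least $1-2e^{-y}$,

$$|(P_\mu-P_k)X|\le\sqrt{8y\,(P_\mu+P_k)X^2/k}.$$

*Proof.* We may assume that $c=k\operatorname{Var}X>0$. Let $Y_i$ be the centered observations, $G=\sum Y_i$ and $V=c+\sum Y_i^2$. The inequality $e^{a-a^2/2}\le1+a+a^2/2$ gives $\mathbb Ee^{tG-t^2V/2}\le1$ for all real $t$. Averaging over $t\sim N(0,1/c)$ gives

$$\mathbb E\Big[\sqrt{c/(c+V)}\;e^{G^2/(2(c+V))}\Big]\le1.$$

By Cauchy–Schwarz and $\mathbb EV=2c$, we get $\mathbb Ee^{G^2/(4(c+V))}\le3^{1/4}$. The claim follows from Markov's inequality and $c+V\le2k(P_\mu+P_k)X^2$. ∎

**Proof of Lemma 4.4.**

*Step 1: random deletions.* Let $\pi$ be a uniform permutation of $[n]$, independent of $S$. For $0\le k\le n/2$, put $S_k=(z_{\pi(j)})_{j>k}$ and $W_k=w^{S_k}_1$. Let $P_k$ be the average over the $k$ deleted points.

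Let $K$ be the largest power of two not exceeding $n/2$, and call $1,2,4,\dots,K$ *dyadic*. For dyadic $k$, define

$$W_k^+=\begin{cases}W_{2k},&k<K,\\ v_1,&k=K,\end{cases}\qquad X_k=B(W_k)-B(W_k^+).$$

The function $X_k$ is independent of the first $k$ deleted points, so Lemma B.1 applies conditionally on $S_k$.

Call $(S,\pi)$ *good* if every $S_k$ is typical and Lemma B.1 holds for every $X_k$ with $y=8\lambda$. The pair is bad with probability at most $2ne^{-8\lambda}\le\delta/(4n^3)$. By Markov's inequality, with probability at least $1-\delta/4$ over $S$, the fraction of bad permutations is at most $n^{-3}$. Fix such an $S$, which is in particular typical. All remaining expectations are over $\pi$.

*Step 2: distances.* For every $\pi$, Lemma 4.1 with $\nu'=\mu$ and $\zeta\le2\sqrt{2\beta}$ gives $\|W_k-v_1\|\le3nR$. By (5), $B(W_k)\le9n^3\Delta^2$. Thus bad permutations contribute $O(R^2/n)$ to each mean squared distance below, and $O(\Delta^2)$ to each mean of $B$.

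Given the index set of $S_j$, the further deletions are uniform. Parts (a) and (e) of Lemma 4.3, together with $K>n/4$, therefore give

$$\mathbb E\|W_k-W_{k-1}\|^2\lesssim R^2/n,\qquad\mathbb E\|W_k-W_k^+\|^2\lesssim kR^2/n.\tag{7}$$

*Step 3: held-out values are close to training values.* Define

$$a_k=\mathbb EP_\mu B(W_k),\qquad c_k=\mathbb EP_kB(W_k),\qquad e_k=\mathbb EP_{S_k}B(W_k).$$

Lemma 4.3(c) gives $e_k\lesssim\mathcal E$. By symmetry,

$$c_k=\mathbb EB_{z_{\pi(j)}}(W_k,v_1)\quad\text{for each }j\le k,\qquad e_{k-1}=\mathbb EB_{z_{\pi(k)}}(W_{k-1},v_1).$$

Hence (5), (7) and Minkowski's inequality give

$$|\sqrt{c_k}-\sqrt{e_{k-1}}|\lesssim\Delta,\qquad|\sqrt{a_1}-\sqrt{a_0}|\lesssim\Delta.\tag{8}$$

In particular, $c_k\lesssim\mathcal E$.

*Step 4: population values are close to held-out values.* Let $H$ be the maximum of $a_k$ and $c_k$ over dyadic $k$. The same symmetry gives

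$$\mathbb E(P_\mu-P_k)X_k=\begin{cases}(a_k-c_k)-(a_{2k}-c_{2k}),&k<K,\\ a_K-c_K,&k=K.\end{cases}$$

By (5), $X_k^2\le2\beta\|W_k-W_k^+\|^2\big(B(W_k)+B(W_k^+)\big)$. We apply Lemma B.1 on good permutations, and then Cauchy–Schwarz and (7):

$$|\mathbb E(P_\mu-P_k)X_k|\lesssim\sqrt{\frac\beta k}\,\big(\mathbb E\|W_k-W_k^+\|^2\big)^{1/2}\sqrt H+\Delta^2\lesssim\Delta\sqrt H+\Delta^2.$$

There are at most $\log_2n$ levels. Telescoping gives $|a_k-c_k|\lesssim\Delta\sqrt H+\Delta^2$ for every dyadic $k$. Thus $H\lesssim\mathcal E+\Delta\sqrt H$, and (2) yields $H\lesssim\mathcal E$.

It follows that $|a_1-c_1|\lesssim\Delta\sqrt{\mathcal E}$. Together with (8), this gives $a_0\lesssim\mathcal E$ and $|a_0-e_0|\lesssim\Delta\sqrt{\mathcal E}$. These are the two claims, because $a_0=P_\mu B(w_1)$ and $e_0=P_SB(w_1)$. ∎

**Proof of Lemma 4.5.** Let $\eta=(2\lambda/n)^{1/4}$. For $U\in\mathcal Z^n$, put $u_t=w^U_t-v_t$ and $y_t=(e^{-2\rho t}\|u_t\|^2+\eta^2)^{1/2}$, and define

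$$f_t(z)=\langle g_z(v_t),u_t\rangle-\tfrac\rho2\|u_t\|^2,\qquad h_t(z)=\ell(w^U_t,z)-\ell(v_t,z).$$

Then $f_t\le h_t$ and $|h_t|\le1$. Let

$$Z(S)=\sup_{U\in\mathcal Z^n}\int_0^1\frac{e^{-2\rho t}}{y_t}\,(P_\mu f_t-P_Sh_t)\,dt.$$

The integral is continuous in the path $w^U\in C([0,1];\mathbb R^p)$. The supremum therefore reduces to a countable one and is measurable.

Since $f_t\le h_t$, the integrand is at most $\|(\nabla L_\mu-\nabla L_S)(v_t)\|$. Hence $\mathbb EZ\le\sqrt{\tau_\mu}$. Changing one point of $S$ changes $Z$ by at most $2/(n\eta)$. By McDiarmid's inequality, $Z\le\sqrt{\tau_\mu}+\eta$ with probability at least $1-e^{-\lambda}$.

Now take $U=S$. Weak convexity gives $\langle g_z(w_t),u_t\rangle\ge h_t(z)-\frac\rho2\|u_t\|^2$, and hence

$$y_t\dot y_t\le e^{-2\rho t}(P_\mu f_t-P_Sh_t).$$

Therefore $\|u_1\|/A\le y_1\le\eta+Z$. ∎

## C Proofs for the Generalization Bound

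We use Bousquet's inequality [20]. Let $Z=\sup_fP_Sf$, taken over a separable class of functions with $P_\mu f=0$, $|f|\le b$ and $P_\mu f^2\le\sigma^2$. Then, with probability at least $1-e^{-\lambda}$,

$$Z\le\mathbb EZ+\sqrt{2\lambda(\sigma^2+2b\,\mathbb EZ)/n}+b\lambda/(3n).$$

**Proof of Theorems 5.1 and 5.2.** Let $u=w_1-v_1$ and $\xi=(\nabla L_\mu-\nabla L_S)(v_1)$. The definition of $B$ gives

$$\text{gap}=(L_\mu-L_S)(v_1)+\langle\xi,u\rangle+(P_\mu-P_S)B(w_1).\tag{9}$$

By Hoeffding's inequality, the first term is at most $\sqrt{\lambda/(2n)}$ with probability at least $1-e^{-\lambda}$. We work on this event and on the events of Lemmas 4.4 and 4.5. Let $\bar R=\tilde O(R)$ be the deterministic bound in Lemma 4.3(a), and set

$$r=\min\{\sqrt D,\ r_0,\ \bar R\}.$$

*Step 1: the linear term.* Up to a constant in $z$, the function $\langle g_z(v_1),u\rangle$ equals $\ell(w_1,z)-\ell(v_1,z)-B_z(w_1,v_1)$. By (5) and Lemma 4.4, its standard deviation under $\mu$ is at most

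$$1+\sqrt{\beta\|u\|^2P_\mu B(w_1)}\le\sigma:=1+\tilde O(R\sqrt{\beta\mathcal E}).$$

So $u$ belongs to the deterministic set

$$V=\{u':\|u'\|\le\bar R,\ \operatorname{Var}_\mu\langle g(v_1),u'\rangle\le\sigma^2\}.$$

Define

$$V_0=V\cap\{\|u'\|\le r_0\},\qquad V_j=V\cap\{\|u'+v_1-w_0\|\le j\bar R/n\}\quad(1\le j\le n),$$

and let $Z_j=\sup_{u'\in V_j}\langle\xi,u'\rangle$ for each nonempty $V_j$. Since $\mathbb E\xi=0$ and $\mathbb E\|\xi\|\le s_\mu$,

$$\mathbb EZ_0\le s_\mu\min\{r_0,\bar R\},\qquad\mathbb EZ_j\le s_\mu j\bar R/n.$$

As $\|w_1-w_0\|\le\sqrt D$, the vector $u$ lies in some $V_j$ with $\mathbb EZ_j\le s_\mu(r+\bar R/n)$.

Apply Bousquet's inequality to every $Z_j$, with $b=2\sqrt{2\beta}\,\bar R\lesssim\sqrt n\,\Delta$. This gives

$$\langle\xi,u\rangle\le s_\mu r+\sqrt{\frac{2\lambda}n}+\tilde O\Big(\Delta\sqrt{\mathcal E}+\sqrt{s_\mu R\,\Delta/\sqrt n}+\Delta/\sqrt n\Big).$$

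If $\Delta\ge n^{-1/2}$, the middle error term is at most $\Delta\sqrt{\mathcal E}$, because $s_\mu R\le\mathcal E$. Otherwise it is $O(\sqrt{\kappa/n})$ by (2). The last error term is also $O(\sqrt{\kappa/n})$. Substituting into (9) and using Lemma 4.4,

$$\text{gap}\le s_\mu r+\tilde O\big(\Delta\sqrt{\mathcal E}+\sqrt{\kappa/n}\big)+3\sqrt{\lambda/(2n)}.\tag{10}$$

The total failure probability is at most $\delta/4+(n+3)e^{-\lambda}\le\delta$.

*Step 2: passing to empirical quantities.* So far we have used only $\kappa\le1$. Lemma 4.3(b) gives $\sqrt\tau\lesssim q$ and $q\le\sqrt\tau+\tilde O(\sqrt\kappa\,q+\iota)$. For $C_0$ large enough, the multiple of $q$ on the right is at most $q/2$. Hence

$$q\lesssim\sqrt\tau+\iota.\tag{11}$$

Put $Q=\sqrt D+R$. Lemma 4.3(a) gives $d_\mu\lesssim Q$, and Lemma 4.2 gives $s_S\lesssim Q$. Lemma 4.3(d) then gives $s_\mu\lesssim Q+\sqrt{R(Q+s_\mu)}$. Therefore $s_\mu\lesssim Q$ and $\mathcal E\lesssim RQ$.

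By Lemma 4.3(d) again and $r\lesssim R$,

$$s_\mu r\le s_Sr+\tilde O(\Delta\sqrt{\mathcal E}+\Delta/\sqrt n).$$

So (10) becomes

$$\text{gap}\le s_Sr+\tilde O\big(\Delta\sqrt{RQ}+\sqrt{\kappa/n}\big)+3\sqrt{\lambda/(2n)}.\tag{12}$$

Bounding $r_0$ by Lemma 4.3(b) and $\bar R$ by (11), we also have

$$r\le A\sqrt\tau+\tilde O\big(A\Delta+A\iota+A\min\{\sqrt\tau,n^{-1/4}\}\big).\tag{13}$$

*Step 3: Theorem 5.1.* Lemma 4.2 gives $s_Sr\le\sqrt\tau\,r+\tilde O(\Delta\sqrt D)$. Both $\Delta\sqrt D$ and $\Delta\sqrt{RQ}$ are at most $\Delta Q$. By (11), $D\le1$ and $A\iota=\sqrt{\kappa/n}$,

$$\Delta Q=\sqrt\kappa\,q(\sqrt D+Aq)\lesssim\sqrt\kappa\,(\Gamma+A\tau+n^{-1/2}).$$

Thus $\text{gap}\le\sqrt\tau\,r+\epsilon+3\sqrt{\lambda/(2n)}$.

Using $r\le\sqrt D$ proves (3). Using (13) instead proves (4), because $\sqrt\tau A\Delta\lesssim R\Delta\le\Delta Q$ and $\sqrt\tau A\iota\lesssim\sqrt{\kappa/n}$.

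*Step 4: Theorem 5.2.* Now $A=1$, and $s_S^2$ equals $T\dot\tau$ in the original time scale. We have $s_S,R=O(\sqrt\kappa)$, $\Delta=O(\kappa)$ and $Q=O(1)$. Hence $\Delta\sqrt{RQ}=O(\kappa^{5/4})$, and (13) gives

$$s_Sr\le s_S\sqrt\tau+\tilde O(\kappa^{3/2}+\kappa^{1/2}n^{-1/4}).$$

Substituting into (12) completes the proof. ∎

## D Proofs for the Lower Bounds

In all three examples, $\mu$ is uniform on $[N]$ and GF starts at the origin. When $N=n^3$, the sample points are distinct with probability at least $1-1/n$. We then write $J$ for their set and $e_J=n^{-1/2}\mathbf 1_J$.

**Proof of Proposition 5.3.** We work in the time scale of Section 3.2. Let $N=n^3$ and

$$h=n^{-1/4},\qquad a=\sqrt{nh},\qquad\gamma=(1-\sqrt\alpha)_+\sqrt h,\qquad b=\sqrt{(\alpha-1)_+h}.$$

Let $\phi(x)=\frac13-x$ for $x\le\frac16$, and $\phi(x)=\frac32(\frac12-x)_+^2$ otherwise. For $(u,y)\in\mathbb R^N\times\mathbb R$, define

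$$\ell((u,y),z)=\phi(au_z)+\gamma\sqrt{\|u\|^2+\gamma^2/a^4}+\phi(by).$$

This loss is nonnegative, convex, $O(a)$-Lipschitz and $O(a^2)$-smooth. Both constants become $O(1)$ when time is rescaled to $T=a^2=n^{3/4}$.

Along every flow the coordinates stay nonnegative. Also $\|u\|\le1$, since the initial loss is at most one. Hence $\ell\le\frac23+o(1)$, and Assumption 3.1(b) holds.

On a sample of distinct points, $y_t=bt$ and $u_t=r_te_J$, where

$$\dot r=\sqrt h-\gamma r/\sqrt{r^2+\gamma^2/a^4}.$$

Indeed, along this solution the arguments of $\phi$ are at most $n^{-1/8}$, so they stay in its linear part.

Let $m=\sqrt h-\gamma=\sqrt{\min\{\alpha,1\}h}\ge n^{-3/16}$. Then $r_t\ge mt$, and

$$0\le\dot r_t-m\le\gamma\min\{1,\gamma^2/(a^2mt)^2\}.$$

The right side has integral at most $2\gamma^2/(a^2m)\le2/(nm)=o(m^2)$. Thus $r_1\sim m$ and $D\sim m^2+b^2=\alpha h$.

Each training gradient has norm $a+O(1)$, so $\tau\sim h$. Finally,

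$$\text{gap}=(1-n/N)\sqrt h\,r_1\sim\sqrt{\min\{\alpha,1\}}\,h.\qquad∎$$

**Proof of Proposition 5.4.** Let $N=2n$ and

$$\ell(w,z)=\tfrac12w_z^2+\tfrac1{2T}\|\mathbf 1-w\|^2.$$

Every flow stays in $[0,1]^N$, where $\ell\le1$.

A sampled coordinate satisfies $\dot w_j\le1/T-w_j/n$, so $w_j\le n/T$. Each training gradient therefore has norm at most $n/T+\sqrt{2n}/T\le2n/T$. This gives $\tau\le4n/T$. Since $D\le L_S(0)=n/T$, we also get $\Gamma\le4n/T$.

At least half of the coordinates are not sampled, and they equal $1-e^{-1}$ at time $T$. Hence

$$\text{gap}\ge\tfrac14(1-e^{-1})^2-\tfrac1{32}>\tfrac1{15}.\qquad∎$$

**Proof of Theorem 5.5.** The loss has two blocks of parameters. The first block amplifies the direction $e_J$. That direction is then written into the second block, in a form from which membership in $J$ can be read smoothly, and is amplified again.

*The loss.* Let $N=n^3$ and $M=\theta_0\sqrt n\ge2$. Define

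$$f:\mathbb R^N\to(\mathbb R^2)^{\otimes N},\qquad f(\vartheta)=\bigotimes_{j=1}^N(\cos\vartheta_j,\sin\vartheta_j).$$

The vectors $f$, $\partial_jf$ and $\partial_j\partial_kf$ (for $j<k$) are orthonormal, and $\partial_j^2f=-f$. So the first and second derivatives of $f$ in any unit direction have norm at most $\sqrt3$. Let $X_z$ swap the two coordinates of the $z$-th tensor factor. It is symmetric and orthogonal, and

$$X_zf=\sin(2\vartheta_z)f+\cos(2\vartheta_z)\,\partial_zf.\tag{14}$$

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,\frac18]$ and $1$ on $[\frac14,\infty)$. For $u\in\mathbb R^N$ and $y\in(\mathbb R^2)^{\otimes N}$, put

$$F_z(u,y)=\tanh u_z+\frac{\chi(\|u\|)\big(1-\chi(M\|y\|)\big)}M\Big\langle y,f\Big(\frac{Mu}{\|u\|}\Big)\Big\rangle+\chi(\|y\|)\frac{\langle y,X_zy\rangle}{\|y\|^2}.$$

A term is read as zero where its cutoff vanishes.

The function $F_z$ and its first two derivatives are bounded by an absolute constant $C_1$. This is clear for the first and third terms. The second term is $M^{-2}$ times the inner product of

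$$(1-\chi(M\|y\|))\,My\qquad\text{and}\qquad\chi(\|u\|)\,f(Mu/\|u\|),$$

and each of these has $j$-th derivative $O(M^j)$ for $j\le2$.

Let $\Psi(0)=0$ and $\Psi'(r)=\max\{0,\min\{r,\frac12-r\}\}$. Then $\Psi(\|\cdot\|)$ takes values in $[0,\frac1{16}]$, and it is $\frac14$-Lipschitz and $1$-smooth. With $\omega=1-C_1\varepsilon$, define

$$\ell((u,y),z)=\tfrac12-\omega\Psi(\|u\|)-\omega\Psi(\|y\|)-\varepsilon F_z(u,y).$$

For small $\varepsilon_0$, this loss takes values in $[0,1]$ and is $1$-Lipschitz and $1$-smooth.

*The trajectory.* Suppose that the sample points are distinct. Let $(a,b,\theta)$ start at $(0,0,\theta_0)$ and solve

$$\begin{aligned}
\dot a&=\omega\Psi'(a)+\frac\varepsilon{\sqrt n}\operatorname{sech}^2\frac a{\sqrt n}+\frac\varepsilon M\chi'(a)\,b\,(1-\chi(Mb)),\\
\dot b&=\omega\Psi'(b)+\frac\varepsilon M\chi(a)\big[1-\chi(Mb)-Mb\,\chi'(Mb)\big]+\varepsilon\chi'(b)\sin2\theta,\\
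\dot\theta&=\frac{2\varepsilon\chi(b)\cos2\theta}{nb^2}.
\end{aligned}$$

Consider the region $a,b\ge0$, $\theta_0\le\theta\le\pi/4$. There the only negative term is the one containing $\chi'(Mb)$. It has size $O(\varepsilon b)$ and occurs only when $b\le\frac18$, where $\Psi'(b)=b$. So for small $\varepsilon_0$ all three derivatives are nonnegative. Since $\dot\theta=0$ at $\theta=\pi/4$, the solution stays in the region.

We claim that GF is

$$u=a\,e_J,\qquad y=b\,f(\theta\mathbf 1_J).$$

The second term of $F_z$ is active only while $b<1/(4M)\le\frac18$. During that time $\theta=\theta_0$, so $y$ is parallel to $f(Me_J)=f(\theta_0\mathbf 1_J)$. Since $f$ is orthogonal to its first derivatives, this term has radial gradients in both $u$ and $y$. These are the terms with coefficient $\varepsilon/M$ above.

By (14), the gradient of the third term of $F_z$, averaged over $z\in J$, is

$$\chi'(b)\sin(2\theta)\,f+\frac{2\chi(b)\cos2\theta}{nb}\sum_{z\in J}\partial_zf.$$

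Comparing with $\dot y=\dot b\,f+b\,\dot\theta\sum_{z\in J}\partial_zf$ gives the last term of $\dot b$ and the equation for $\dot\theta$. The terms from $\Psi$ and $\tanh$ are immediate. The claim follows by uniqueness of GF.

*The time and the gap.* While $a\le\frac14$, we have $\dot a\ge\omega a+\varepsilon/(2\sqrt n)$. Hence $a\ge\frac14$ by time $1+\omega^{-1}\ln(\sqrt n/\varepsilon)$.

From then on, $\dot b\ge\varepsilon/M$ while $b\le1/(8M)$, and $\dot b\ge(1-O(\varepsilon))b$ while $b\le\frac14$. Hence $b\ge\frac14$ after a further time $1+(1+O(\varepsilon))\ln(M/\varepsilon)$.

Since $\sqrt n\,M=n\theta_0$, the total time is at most $2+(1+C\varepsilon)\ln(n\theta_0/\varepsilon^2)$. At all later times $\chi(b)=1$, and (14) gives

$$\text{gap}=\varepsilon\Big(1-\frac nN\Big)\Big(\tanh\frac a{\sqrt n}+\sin2\theta\Big)\ge\varepsilon(1-n^{-2})\frac{4\theta_0}\pi\ge\varepsilon\theta_0.\qquad∎$$
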